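# Euler Identities, Tame Geometry, and Convergence of Neural Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient play in games that are strongly monotone in the outputs of neural networks but are trained in the weights. Known convergence results need a nondegenerate Jacobian, a separate network for each output, or a modified algorithm. We show that local convergence needs none of these. For every network definable in an o-minimal structure, including rectifier, sigmoid and attention networks of any size, the outputs of the continuous-time dynamics converge to the equilibrium once they enter a fixed neighborhood of it. This holds even if the weights are unbounded. For analytic networks we also prove a Łojasiewicz theorem: near any equilibrium, however degenerate, gradient descent–ascent with a small constant step converges in the weights at a polynomial rate. Both statements fail for general $C^\infty$ models. The proofs rest on an approximate Euler identity that requires no homogeneity.

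## 1 Introduction

Many learning problems are well behaved in the outputs of a network and badly behaved in its weights. A regularized adversarial objective may be strongly convex–concave in the outputs of two networks, while training runs gradient descent–ascent on their parameters. Such *hidden monotone games* raise two basic questions: (1) If the outputs come close to the equilibrium, does training go on to reach it? (2) If so, do the weights settle, how fast, and does this survive a finite step size?

With one player, the inequalities of Łojasiewicz and Kurdyka [13, 9] address these questions without any rank condition, because the loss decreases along the path. With several players no loss need decrease. Even two-sided Polyak–Łojasiewicz conditions do not guarantee convergence [16].

Existing results therefore restrict the model or change the algorithm. Flokas, Vlatakis-Gkaragkounis and Piliouras [8] prove convergence from safe initializations when each output coordinate has its own block of parameters. Natural-gradient and preconditioned methods allow shared parameters [15, 22], but they replace gradient play, and the rates in [22] assume singular values bounded away from zero. Linearization arguments [17, 14] need a manifold of equilibria that accounts for all null directions. Other analyses keep the Jacobian well conditioned through large width [20].

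The same difficulty appears in temporal-difference (TD) learning, which can diverge with a smooth nonlinear critic [24] and converges in nearly linear regimes [1, 5]. Brandfonbrener and Bruna [4] prove convergence when the tangent kernel is well conditioned, and ask what conditioning local convergence requires.

We show that it requires none, for games or for TD. It suffices that the network be *tame*, meaning definable in an o-minimal structure. Tameness replaces a familiar tool. A bias-free rectifier network satisfies Euler's identity [12, Lemma 2.1], which turns the squared norm of the weights into a Lyapunov function at large outputs [4]. We prove that every tame network satisfies a whole family of approximate identities of this kind, at every center and scale.

Section 2 introduces the setting and Section 3 states the approximate identity. Section 4 answers the two questions. Section 5 shows where the results stop. Proofs are in Appendix A.

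## 2 Geometry of Tame Networks

Fix an o-minimal structure on the real field [6, 7]. "Definable" refers to this structure.

**Definition 1 (Tame model).** A *tame model* consists of a locally Lipschitz definable map $\chi:U\to\mathbb R^N$ on an open set $U\subseteq\mathbb R^p$, and a set $\mathcal J(\theta)$ of $N\times p$ matrices for each $\theta\in U$. We require a finite partition of $U$ into definable $C^1$ manifolds, on each of which $\chi$ is $C^1$, such that
$$J\zeta=\partial_\zeta\chi(\theta)\quad\text{for all }J\in\mathcal J(\theta)\text{ and all }\zeta\text{ tangent to the manifold containing }\theta .$$

For a $C^1$ map, take $\mathcal J=\{D\chi\}$. For nonsmooth networks the condition holds for the Clarke Jacobian, and for the convex hull of the Jacobians returned by backpropagation [3, Sections 4–5].

Every o-minimal structure has an o-minimal enlargement containing $\exp$ and $\operatorname{erf}$ [23]. Thus the definition covers networks built from affine maps, products, ReLU, max-pooling, sigmoid, tanh, GELU, softmax and regularized layer normalization, evaluated on finitely many inputs. On bounded balls of weights, all these networks are definable in the smaller structure $\mathbb R_{\rm an}$ of globally subanalytic sets.

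**Definition 2 (Gradient play).** Let $G:\mathbb R^N\to\mathbb R^N$ be continuous. Assume that for some $z^*$ and $0<\mu\le L$,
$$\langle G(z),z-z^*\rangle\ge\mu|z-z^*|^2,\qquad |G(z)|\le L|z-z^*|. \tag{2.1}$$
A *trajectory* is a locally absolutely continuous curve in $U$ that satisfies, for almost every $t$,
$$\dot\theta=-J^\top G(\chi(\theta)),\qquad J\in\mathcal J(\theta). \tag{2.2}$$
Its *error* is $F=\chi(\theta)-z^*$, and we write $F(t)$ for its value at time $t$.

If player $i$ controls $z_i=\chi_i(\theta_i)$ and has loss $f_i(z)$, then $G=(\nabla_{z_i}f_i)_i$. Condition (2.1) holds whenever $G$ is Lipschitz and strongly monotone. For two players with opposite losses, (2.2) is gradient descent–ascent. We assume neither a product structure for $\chi$ nor that $z^*$ lies in its image.

To include discrete steps, we work with a slightly larger class of curves.

**Definition 3 (Acute path).** A locally absolutely continuous curve in $U$ is *$\varepsilon$-acute* for $z^*$ if there is a locally bounded measurable $g(t)$ such that, for almost every $t$ and some $J\in\mathcal J(\theta(t))$,
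$$\langle g,F\rangle\ge\varepsilon|g||F|,\qquad |\dot\theta+J^\top g|\le\frac{|g||F|}{(1+|\theta|)^2}.$$
Its *dissipation* on a time interval is $D=\int\langle g,F\rangle\,dt$.

Trajectories are $(\mu/L)$-acute. The angle is measured in output space, so $|F|$ can increase along an acute path.

## 3 An Approximate Euler Identity

### 3.1 Motivation and gauges

**Exact symmetry.** Write $\Delta$ for the increment of a quantity along a path. If $J\theta=d\,\chi(\theta)$ for a constant $d>0$, and $z^*=0$, then every trajectory satisfies
$$\tfrac1{2d}\,\Delta|\theta|^2+D=0. \tag{3.1}$$
Two facts are used here. Dilating the weights rescales the error, and a dilation is the gradient of a quadratic.

**Approximate symmetry.** A general model has no exact symmetry. We instead look for motions that barely change finitely many bounded features.

**Definition 4 (Gauge).** A *gauge* $\mathcal G$ on a definable set $X$ is a finite partition of $X$ into $C^1$ cells, together with a bounded definable map $a:X\to\mathbb R^l$ that is $C^1$ on each cell. For a vector $v$ at $x\in X$, set $\|v\|_{\mathcal G}=|\partial_va(x)|$ if $v$ is tangent to the cell of $x$, and $\|v\|_{\mathcal G}=\infty$ otherwise.

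Bounded definable functions of one variable have bounded variation. Along a long definable curve, the velocity therefore has small gauge norm most of the time. This supplies approximate symmetries.

**Definition 5 (Driven path).** Let $\Omega$ be a definable set of auxiliary parameters and $\mathcal G_0$ a gauge on $\Omega\times\mathbb R^p$. An absolutely continuous path $\theta$ on a compact interval is *driven at* $\omega\in\Omega$ if there are integrable functions $\beta$ and $m\ge0$ such that, for almost every $t$,
$$|\langle\dot\theta,\zeta\rangle+\langle\beta,\dot\omega\rangle|\le m\,\|(\dot\omega,\zeta)\|_{\mathcal G_0} \tag{3.2}$$
for every vector $(\dot\omega,\zeta)$ of finite norm at $(\omega,\theta(t))$. We write $T=\int m\,dt$ and $W=\int\langle\beta,\dot\omega\rangle\,dt$.

The parameter $\omega$ is constant in time; $\dot\omega$ denotes a test direction. Restrictions and time reversals of driven paths are driven.

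**Lemma 3.1 (Acute paths are driven).** *Apply $\psi(x)=x/(1+|x|)$ coordinatewise and put $\ell=\log|F|$. The following maps $a$, set to zero where undefined, give gauges $\mathcal G_0$ with the stated properties.*

*(i) Let $\omega=(z^*,\tau)$ with $\tau>0$, and $a=(\psi(F/\tau),\psi(\theta))$. An acute path with $|F|\le\tau$ is driven, with*
$$m=5\tau|g|,\qquad \langle\beta,\dot\omega\rangle=\langle g,\dot z^*\rangle+\langle g,F\rangle\,\dot\tau/\tau .$$

*(ii) Suppose $\exp$ is definable. Let $\omega=(z^*,\sigma,w)$ with $w\ge1$, and $a=(F/|F|,\psi((\ell-\sigma)/w),\psi(\theta))$. An acute path with $|\ell-\sigma|\le w$ is driven, with*
$$m=6w|g||F|,\qquad \langle\beta,\dot\omega\rangle=\langle g,\dot z^*\rangle+\langle g,F\rangle\big(\dot\sigma+(\ell-\sigma)\dot w/w\big).$$

### 3.2 The identity

A point $(\omega,c,\rho)$ of $\Omega\times\mathbb R^p\times(0,\infty)$ specifies a parameter and a closed ball $\bar B(c,\rho)$. We write a vector at this point as $v=(\dot\omega,\xi,k)$, where $\xi=\dot c$ and $k=\dot\rho/\rho$. The corresponding motion of the ball is the gradient of
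$$q_v(\theta)=\langle\xi,\theta-c\rangle+\tfrac k2|\theta-c|^2 .$$

**Theorem 3.1 (Approximate Euler identity).** *For every gauge $\mathcal G_0$ there are a gauge $\mathcal G$ on $\Omega\times\mathbb R^p\times(0,\infty)$, in the same structure, and a constant $C$ with the following property. Every path driven at $\omega$ and contained in $\bar B(c,\rho)$ satisfies*
$$\text{(a)}\quad|\Delta\theta|^2\le CT,\qquad\qquad\text{(b)}\quad|\Delta q_v+W|\le C\|v\|_{\mathcal G}\,(\rho^2+T)$$
*for every $v$ of finite norm at $(\omega,c,\rho)$.*

**Remark 3.1.** In Lemma 3.1(i), take $\dot z^*=0$, $\dot\tau=\tau$, $c=\xi=0$ and $k=1/d$. Then $\Delta q_v+W$ is the left side of (3.1).

**Remark 3.2.** The proof is an induction over strata, as in the theory of Lipschitz stratifications [19] and its use for subgradient sequences by Lai and Song [11]. Such stratifications need not exist once $\exp$ is definable [18], so we use gauges instead.

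## 4 Stability and Convergence

### 4.1 Convergence of the outputs

We first control temporary increases of the error.

**Proposition 4.1 (Stability).** *For every tame model and $\varepsilon>0$ there is $C_*\ge1$ such that every $\varepsilon$-acute path, for every $z^*$, satisfies*
$$|F(t)|\le C_*|F(s)|\qquad(s\le t).$$

Lemma 3.1(i) and Theorem 3.1(a) then give $|\theta(t)-\theta(0)|^2\le CL|F(0)|^2t$ along trajectories. In particular, the weights cannot blow up in finite time. The next theorem answers our first question.

**Theorem 4.1 (Basin of attraction).** *For every tame model and every $G$ satisfying (2.1), there are $0<\tau_-\le\tau_+<\infty$ such that every trajectory on $[0,\infty)$ satisfies the following.*

1. *If $|F(t)|<\tau_-$ at some time, then $\chi(\theta(t))\to z^*$.*
2. *In all cases, $\limsup_{t\to\infty}|F(t)|\le\tau_+$.*

The radius $\tau_-$ does not depend on the weights. They may be arbitrarily large, the Jacobian may have any rank, and $z^*$ may be attainable only in the limit of infinite weights.

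An exact Euler identity in part of the network gives a more specific bound.

**Corollary 4.1 (Residual networks).** *Let $\theta=(u,A,\theta')$ and $\chi=\Phi u+H(A,\theta')$ be a tame model, with $\Phi$ a fixed matrix. Suppose the blocks of every $J\in\mathcal J(\theta)$ satisfy $J_u=\Phi$ and $J_AA=H$. Then every trajectory on $[0,\infty)$ satisfies*
$$\limsup_{t\to\infty}|F(t)|\le C_*\,\frac L\mu\,\operatorname{dist}(z^*,\operatorname{range}\Phi).$$

The condition $J_AA=H$ holds when $A$ is any layer of a bias-free rectifier network [12, Lemma 2.1]. It also holds when $A$ is the linear output layer of an arbitrary network.

**Remark 4.1.** Consider an irreducible finite Markov chain with transition matrix $P$, stationary law $\pi$ and discount $\gamma<1$. Expected on-policy TD(0) is (2.2) with $G(z)=\operatorname{diag}(\pi)(I-\gamma P)(z-z^*)$, where $z^*$ is the true value function. This $G$ satisfies (2.1) [24]. Theorem 4.1 therefore answers the local convergence question of [4], including for critics with sigmoid or attention layers. Corollary 4.1 turns their $\liminf$ bound into a $\limsup$ bound, with a larger constant.

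### 4.2 Convergence of the weights

We now answer the second question.

**Theorem 4.2 (Łojasiewicz theorem for gradient play).** *Assume (2.1) and $\chi(\theta^*)=z^*$. Suppose the model, restricted to a ball around $\theta^*$, is tame in $\mathbb R_{\rm an}$. Then there are $\alpha\in(0,\frac12]$, a constant $C$, and a neighborhood of $\theta^*$ with the following property. Every trajectory on $[0,\infty)$ that starts in this neighborhood converges to a point $\theta_\infty$ with $\chi(\theta_\infty)=z^*$, and*
$$|\theta(t)-\theta_\infty|\le C|F(t)|^{\alpha},\qquad |F(t)|\le C\,t^{-1/(2-2\alpha)} .$$
*If $\chi$ has a Lipschitz Jacobian on the ball, there is $\eta_0>0$ such that the same conclusions hold, with $t=n\eta$, for*
$$\theta_{n+1}=\theta_n-\eta\,D\chi(\theta_n)^\top G(\chi(\theta_n)),\qquad0<\eta\le\eta_0 .$$

Every map that is analytic near $\theta^*$ satisfies both regularity hypotheses. The first bound also shows that $\theta^*$ is Lyapunov stable. The set of equilibria may be singular, and the linearized dynamics may vanish identically.

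## 5 Examples

Identify $\mathbb R^2$ with $\mathbb C$ and consider the zero-sum objective $\frac12|z_1|^2+\langle z_1,z_2\rangle-\frac12|z_2|^2$. Then $G=(z_1+z_2,\,z_2-z_1)$ is strongly monotone and $z^*=0$. Let $\chi=(f(\theta_1),\,if(\theta_2))$. On the diagonal $\theta_1=\theta_2=\theta$, both players follow $\dot\theta=-Df(\theta)^\top(1+i)f(\theta)$.

**Smoothness is not enough.** For real $\theta$, take $f(\theta)=\exp(-(1-2i)/\theta^2)$ and $f(0)=0$. This is a $C^\infty$ version of the spiral in [24]. The dynamics are $\dot\theta=2|f|^2/\theta^3$. From every $\theta(0)>0$ we get $|f|\to1$, so the equilibrium is unstable.

**The basin need not be global.** For complex $\theta$, take the semialgebraic map $f(\theta)=\theta/\max\{1,|\theta|\}$. When $|\theta|>1$ the dynamics are $\dot\theta=-i\theta/|\theta|^2$, and every orbit is periodic.

**The form of the rate is sharp.** With one player, $G(z)=z$ and $\chi(\theta)=\theta^d$ for an integer $d\ge2$, both bounds of Theorem 4.2 are attained, up to constants, with $\alpha=1/d$.

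## 6 Further Discussion

Tameness alone makes the equilibrium of a hidden strongly monotone game locally attracting in output space. Three limitations remain. The constants depend on the architecture and are not explicit. The discrete-time result is local and needs a Lipschitz Jacobian. We do not treat sampling noise or infinite-dimensional outputs.

## A Proofs

Constants $C$ may change from line to line. We use the following standard facts [6, 7].

- Definable sets and functions admit $C^k$ cell decompositions, and definable choice holds.
- A nonempty definable set $X$ satisfies $\dim(\bar X\setminus X)<\dim X$.
- A vector tangent to a $C^1$ cell, with vanishing initial coordinates, is tangent to the fiber over those coordinates.
- **(BV)** A uniformly bounded definable family of functions of one variable has uniformly bounded total variation. Indeed, the number of intervals of monotonicity is uniformly bounded.

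A gauge *controls* a bounded definable map $f$ if $f$ is $C^1$ on its cells and $|\partial_vf|\le\|v\|$. For any definable map $f$ into a set with gauge $\mathcal G'$, it controls $\mathcal G'(f)$ if $f$ is $C^1$ on its cells and $\|\partial_vf\|_{\mathcal G'}\le\|v\|$. By refining partitions and concatenating maps, one gauge can control any finite list of such objects.

### A.1 Three lemmas on gauges

The first proof combines the selection of near-maximal derivatives, as in Yomdin–Gromov parametrization [21], with barycentric spanners [2]. The second uses the convexity estimate behind the derivative bounds in [10].

**Lemma A.1 (Lifting).** *Let $\mathcal G$ be a gauge on $X\subseteq\mathbb R^d\times\mathbb R^l$. There is a gauge $\mathcal G'$ on $\mathbb R^d$ such that, for each $(x,y)\in X$, every vector $v$ at $x$ has a lift $(v,\dot y)$ with $\|(v,\dot y)\|_{\mathcal G}\le\|v\|_{\mathcal G'}$.*

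*Proof.* By iteration assume $l=1$, and induct on the dimension of the projection of $X$. Constant factors can be absorbed into $\mathcal G'$. We may refine the cells and treat each separately, identifying its base with an open set.

If the cell is a graph, or if $\partial_ya=0$ on it, then $a$ is a function of $x$ and we let $\mathcal G'$ control that function. Otherwise, after refining and relabeling, $\partial_ya_1\neq0$ and $|\partial_ya_i|\le|\partial_ya_1|$ for all $i$. Use $a_1$ as the fiber coordinate. Now $y=a_1$ is bounded and $|\partial_ya_i|\le1$. We take $\dot y=0$ in these coordinates, so we must bound $\partial_xa_i(x,y)v$. For any differentiable section $y(x)$, the chain rule gives
$$|\partial_xa_i(x,y(x))v|\le|\partial_v[a_i(x,y(x))]|+|\partial_vy(x)|. \tag{A.1}$$

The set of $x$ with $\sup_y|\partial_xa(x,y)|=\infty$ has empty interior. Otherwise there would be a box, indices $i,j$, and a definable family of sections $y_R$ with $|\partial_{x_j}a_i(x,y_R(x))|\ge R$ on the box, for all $R>0$. Each section is differentiable almost everywhere. By (BV) and Fubini, the right side of (A.1) with $v=e_j$ has integral over the box bounded independently of $R$. This is a contradiction.

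For every other $x$, and each $i$, the covectors $\partial_xa_i(x,y)$ form a bounded set. Choose among them a basis of their span whose volume is at least half the supremum. By Cramer's rule, every covector in the set is a combination of this basis with coefficients of absolute value at most $2$.

Definable choice gives finitely many sections $y_k(x)$ that realize these bases. They are $C^1$ outside a set of smaller dimension. There, by (A.1), it suffices that $\mathcal G'$ control the bounded maps $a(x,y_k(x))$. The induction hypothesis covers the remaining set. ∎

**Lemma A.2 (Translation).** *Fix a gauge on $X\subseteq\Omega\times\mathbb R^j\times(0,\infty)\times\mathbb R^l$. There are $C$ and a definable family of closed sets $Z_\omega\subseteq\mathbb R^j$ of dimension less than $j$ with the following property. If $(\omega,x,\rho,y)\in X$, $\operatorname{dist}(x,Z_\omega)\ge C\rho$ and $|e|\le\rho$, then some vector $v=(0,e,\dot\rho,\dot y)$ has $|\dot\rho|\le\sqrt j\,\rho$ and $\|v\|\le1$.*

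*Proof.* For $j=0$ take $Z_\omega=\emptyset$ and $v=0$. Otherwise call a point of $X$ *bad* if some $e$ with $|e|\le\rho$ has no such $v$. Let $b(\omega,x)\in[0,\infty]$ be the infimum of $\rho$ over bad points above $(\omega,x)$. For $\lambda>0$, and wherever $b<\infty$, choose definably a bad point $\pi(x)=(\omega,x,\rho(x),y(x))$ with $\rho(x)\le b+\lambda$.

There is a definable family of closed nowhere dense sets $Z_{\omega,\lambda}$ such that, on each open ball missing $Z_{\omega,\lambda}$, either $b\equiv\infty$ or the following hold:

- $\pi$ is a $C^2$ map into one cell, and $a\circ\pi$ is $C^2$;
- each component of $\partial_i^2(a\circ\pi)$, and each function $|\partial_i\rho|-1$, has constant sign.

Let $B(x,d)$ be such a ball with $b<\infty$. Along each coordinate line through $x$, the components of $a\circ\pi$ are bounded and convex or concave. Hence $\|D(a\circ\pi)(x)\|\le C_0/d$, where $C_0\ge1$ depends only on $\sup|a|$ and the dimensions.

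If some $|\partial_i\rho|$ exceeds $1$, positivity of $\rho$ on the ball gives $\rho(x)\ge d$. Otherwise $v=\partial_e\pi$ has $|\dot\rho|\le\sqrt j\,\rho$ and $\|v\|\le C_0\rho/d$, so badness forces $d<C_0\rho(x)$. In both cases
$$\operatorname{dist}(x,Z_{\omega,\lambda})\le C_0(b+\lambda).$$

Let $Z_\omega$ be the slice at $\lambda=0$ of the closure of $\{(\lambda,x):\lambda>0,\ x\in Z_{\omega,\lambda}\}$. It lies in the frontier of a set of dimension at most $j$, so its dimension is less than $j$. Letting $\lambda\to0$ gives $\operatorname{dist}(x,Z_\omega)\le C_0b$. Any $C>C_0$ works. ∎

**Lemma A.3 (Monotone chains).** *For every gauge on $\Omega\times\mathbb R^2$ and every $\lambda>0$ there is $n$ with the following property. Let $\omega\in\Omega$, and let $(x_i,y_i)_{i=1}^n$ satisfy $x_{i+1}\ge x_i+1$ and $y_{i+1}\ge y_i$. Then at some $(\omega,x_i,y_i)$ there is $k\ge0$ with $\|(0,1,k)\|\le\lambda$.*

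*Proof.* For fixed $\omega$, call a point *bad* if it has no such $k$. The bad set splits into a uniformly bounded number of cells: points, vertical intervals, monotone graphs, and bands between monotone graphs. If all $n$ points are bad, one cell contains two of them, $(x,y)$ and $(x',y')$, with $x'-x\ge n/C-1$ and $y'\ge y$. Take $n$ large, so that $x'>x$.

This cell contains the graph of a nondecreasing function $f$ on $[x,x']$. If the cell is a graph, use the cell itself. Suppose it is a band between $f_-<f_+$, counting infinite boundaries as nonincreasing. Use $f\equiv y$ if $f_-$ is nonincreasing, $f\equiv y'$ if $f_+$ is nonincreasing, and $f=(f_-+f_+)/2$ otherwise.

Outside finitely many points, the derivative of $a$ along this graph has length greater than $\lambda$. The functions $f$ belong to a fixed definable family. Thus (BV) bounds $\lambda(x'-x)$, and hence $n$. ∎

### A.2 Proof of Theorem 3.1

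No constant in this proof depends on $\omega$, the ball or the path.

**Step 1: Reduction to one sheet.** Let $Y\subseteq\Omega\times\mathbb R^p$ be definable with closed fibers. Let $\mathsf P(Y)$ assert that, for some gauge $\mathcal G$ and constants $C$ and $K\ge4$, statements (a) and (b) hold in all balls with $\operatorname{dist}(c,Y_\omega)\ge K\rho$. Then $\mathsf P(\Omega\times\mathbb R^p)$ is vacuous and $\mathsf P(\emptyset)$ is the theorem.

A *$j$-sheet* is a definable set $S$ whose fibers, in fixed orthonormal coordinates, are graphs of $C^2$ maps $\varphi_\omega$ over open sets $O_\omega\subseteq\mathbb R^j$, with $\|D\varphi_\omega\|\le1$. A definable set with fibers of dimension at most $j$ is a union of finitely many $j$-sheets and a set with fibers of smaller dimension. To see this, group the regular points of the fibers by their tangent planes, using a finite cover of the Grassmannian. Then decompose each group into cells in the corresponding coordinates.

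It therefore suffices to prove the following claim, where closures are taken fiberwise.

> Suppose $Y=Y^1\cup\bar S$, where $Y^1$ has closed fibers and $S$ is a $j$-sheet. If $\mathsf P(Y)$ holds, then so does $\mathsf P(Y^1\cup Y^2)$ for some definable $Y^2$ with closed fibers of dimension less than $j$.

Applying the claim to each sheet, for $j=p,\dots,0$, gives $\mathsf P(\emptyset)$. Let $\mathcal G$ and $K$ witness $\mathsf P(Y)$, and set $R=20K$.

**Step 2: Gauges.** First consider the tuples $(\omega,s,u,c',\rho')$ with $|c'-s|\le3u$ and $\frac12\le K\rho'/u\le2$. Take a gauge controlling $\mathcal G(\omega,c',\rho')$, $(c'-s)/u$ and $\rho'/u$. Lemma A.1 gives a gauge $\mathcal G_1$ on the triples $(\omega,s,u)$. Enlarge it to control $\mathcal G_0(\omega,s)$.

A vector $v=(\dot\omega,\zeta,\kappa)$ of norm at most $1$ at $(\omega,s,u)$ then lifts to a vector with $\dot c'=\zeta+\kappa(c'-s)+O(u)$ and $\dot\rho'/\rho'=\kappa+O(1)$. The gradients of the two associated quadratics differ by $O(u)$ on $\bar B(c',\rho')$. So if $\operatorname{dist}(c',Y_\omega)\ge K\rho'$, every driven path in that ball satisfies
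$$|\Delta q_v+W|\le C\|v\|_{\mathcal G_1}(u^2+T), \tag{A.2}$$
where $q_v$ is centered at $s$.

Next apply Lemma A.2 to the tuples $(\omega,x,\rho,u)$ with $x\in O_\omega$ and $0<u\le R\rho$. Write $s(x)=(x,\varphi_\omega(x))$, and use a gauge controlling $\mathcal G_1(\omega,s(x),u)$, $\sqrt{u/\rho}$ and $D\varphi_\omega(x)$. Enlarge $Z_\omega$ to contain $\partial O_\omega$. If $\operatorname{dist}(x,Z_\omega)\ge C\rho$, then for every $e$ tangent to $S_\omega$ at $s(x)$ with $|e|\le\rho$, there is $\kappa$ such that
$$|\kappa|\le C\sqrt{\rho/u},\qquad\|(0,e,\kappa)\|_{\mathcal G_1}\le1\ \text{ at }(\omega,s(x),u). \tag{A.3}$$
Control of $D\varphi_\omega$ also gives $\|D^2\varphi_\omega(x)\|\le C/\operatorname{dist}(x,Z_\omega)$.

Let $S'$ be the graph over $O_\omega\setminus Z_\omega$. Put $Y^2=\bar S\setminus S'$ and $Y'=Y^1\cup Y^2$. The fibers of $Y^2$ are closed and have dimension less than $j$, and $Y=Y'\cup S'$.

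Finally, fix any gauge $\mathcal G_S$ on $S$. Consider the tuples $(\omega,c,\rho,s,s',u)$ with $s,s'\in S_\omega\cap\bar B(c,R\rho)$ and $0<u\le R\rho$. Take a gauge controlling
$$\mathcal G_1(\omega,s,u),\quad\mathcal G_S(\omega,s),\quad\mathcal G_S(\omega,s'),\quad\frac{s-c}\rho,\quad\frac{s'-c}\rho,\quad\sqrt{\frac u\rho},\quad\frac{s-s'}{|s-s'|}, \tag{A.4}$$
where the last entry is zero if $s=s'$. Lemma A.1 gives a gauge $\mathcal G'$ on the triples $(\omega,c,\rho)$. Enlarge it to control $\mathcal G$. We prove $\mathsf P(Y')$ with this gauge and a large $K'$.

**Step 3: Geometry near the sheet.** Let $\operatorname{dist}(c,Y'_\omega)\ge K'\rho$. If $\operatorname{dist}(c,S'_\omega)\ge K\rho$, then $\mathsf P(Y)$ already applies. Otherwise choose $s(x_0)\in S'_\omega$ within $K\rho$ of $c$.

We have $\operatorname{dist}(x_0,Z_\omega)\ge(K'-K)\rho/2$. Indeed, the shortest segment from $x_0$ to $Z_\omega$ lifts to a curve at most twice as long that ends in $Y^2_\omega$. Let $\Sigma$ be the graph over $B(x_0,10K\rho)$. For large $K'$, it lies in $\bar B(c,R\rho)$, (A.3) holds on it, and $\|D^2\varphi_\omega\|\le C/(K'\rho)$ there.

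Consequently, for $\theta\in\bar B(c,\rho)$, the function $x\mapsto|\theta-s(x)|^2$ is uniformly strongly convex on $B(x_0,10K\rho)$. The nearest point $s$ of $Y_\omega$ to $\theta$ is therefore unique, lies in $\Sigma$, and is $C$-Lipschitz in $\theta$. Write
$$\theta=s+n,\qquad r=|n|\le2K\rho ,$$
where $n$ is normal to $\Sigma$. The orthogonal projections $P_s$ onto the tangent spaces of $\Sigma$ satisfy
$$\|P_s-P_{s'}\|\le C|s-s'|/\rho,\qquad|P_s^\perp(s-s')|\le C|s-s'|^2/\rho. \tag{A.5}$$

**Step 4: The main estimate.** Fix $\dot\omega$ and a quadratic $q$ with Hessian $kI$. Suppose there are a $C$-Lipschitz normal field $\nu$ on $\Sigma$ and a measurable function $\delta$ on $\Sigma\times(0,R\rho]$ such that
$$|\nu|\le C\rho,\qquad|\delta(s,u)|\le C\sqrt{\rho/u},\qquad\|(\dot\omega,\ \nabla q(s)-\nu(s),\ k+\delta(s,u))\|_{\mathcal G_1}\le C, \tag{A.6}$$
with the last norm taken at $(\omega,s,u)$. We claim that every driven path in $\bar B(c,\rho)$ satisfies
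$$|\Delta q+W|\le C(\rho\bar r+T),\qquad\bar r=\max_tr(t). \tag{A.7}$$

*A correction to $q$.* Let $\phi$ be a smooth probability density supported in the ball of radius $\frac12$ in $\mathbb R^j$. Define
$$\Psi(s(x),r)=\int_0^ru\int\delta(s(x+uy),u)\,\phi(y)\,dy\,du,\qquad h(\theta)=\Psi(s,r)-\langle\nu(s),n\rangle .$$
For $j=0$ there is no inner average. The inner integral is bounded by $C\sqrt{\rho/u}$, and its Lipschitz constant in $x$ is at most $Cu^{-1}\sqrt{\rho/u}$. Hence $h$ is Lipschitz, $|h|\le C\rho r$, and
$$|\Psi(s,r)-\Psi(s',r)|\le C\sqrt{\rho r}\,|s-s'|. \tag{A.8}$$
The function $Q(t)=(q+h)(\theta(t))+\int^t\langle\beta,\dot\omega\rangle$ is absolutely continuous. It suffices to prove $|\Delta Q|\le C(\bar r^2+T)$.

*Times on the sheet.* At almost every time with $r=0$, both $n$ and $h$ have zero derivative along the path. At such times $\dot\theta$ is tangent to $\Sigma$, so
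$$\dot Q=\langle\dot\theta,\nabla q-\nu\rangle+\langle\beta,\dot\omega\rangle .$$
Since $\mathcal G_1$ controls $\mathcal G_0$, (3.2) and (A.6) give $|\dot Q|\le Cm$.

*Times off the sheet.* In each component of $\{r>0\}$, choose a time and proceed from it both forward and backward. From a current time $t_I$, continue until the path is at distance $r_I/K$ from $\theta(t_I)$, where $r_I=r(t_I)$, and then restart. These times can accumulate only where $r=0$. We obtain countably many nonoverlapping intervals $I$ that cover $\{r>0\}$.

At most two of the intervals are cut short by an end of the path. On every other one, part (a) of $\mathsf P(Y)$ gives $r_I^2\le CT(I)$. Thus $E_I=r_I^2+T(I)$ satisfies
$$\sum_IE_I\le C(\bar r^2+T).$$
It remains to show $|\Delta Q|\le CE_I$ on each $I$. By time reversal, assume that $t_I$ is the left endpoint. Let $s_I$ be the projection of $\theta(t_I)$, and put $\Lambda=\sqrt{\rho/r_I}\ge(2K)^{-1/2}$. On $I$ we have $\frac34r_I\le r\le\frac54r_I$.

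We first bound the tangential displacement. Apply (A.2) at $(\omega,s_I,r_I)$, with the ball $\bar B(\theta(t_I),r_I/K)$, to the vectors in (A.3). This gives $\rho|P_{s_I}\Delta\theta|\le C\Lambda E_I$. By (A.5), $\Delta s=P_{s_I}\Delta\theta+O(r_I^2/\rho)$. Since $\rho=\Lambda^2r_I$,
$$\Lambda r_I|\Delta s|\le CE_I. \tag{A.9}$$

Now take any $u\in[\frac34r_I,\frac54r_I]$ and $s'\in\Sigma$ with $|s'-s_I|\le u$, and put $\delta'=\delta(s',u)$. Apply (A.2) at $(\omega,s',u)$, with the same ball, to the vector in (A.6):
$$\Big|\Delta q-\langle\nu(s'),\Delta\theta\rangle+\tfrac{\delta'}2\Delta|\theta-s'|^2+W\Big|\le CE_I .$$
We replace the two middle terms. Since $\nu$ is Lipschitz, and $\langle\nu(s_I),\Delta s\rangle=O(r_I^2)$ by (A.5),
$$\langle\nu(s'),\Delta\theta\rangle=\Delta\langle\nu(s),n\rangle+O(r_I^2).$$
Expanding $|\theta-s'|^2=r^2+2\langle n,s-s'\rangle+|s-s'|^2$ and using (A.5) again,
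$$\Delta|\theta-s'|^2=\Delta(r^2)+O\big(r_I^3/\rho+r_I|\Delta s|\big).$$
As $|\delta'|\le C\Lambda$, inequality (A.9) yields
$$\Big|\Delta q-\Delta\langle\nu(s),n\rangle+\tfrac{\delta'}2\Delta(r^2)+W\Big|\le CE_I. \tag{A.10}$$

By (A.8) and (A.9), freezing the first argument of $\Psi$ at $s_I$ changes $\Delta\Psi$ by $O(E_I)$. The definition of $\Psi$ then gives $\Delta\Psi=\frac{\bar\delta}2\Delta(r^2)+O(E_I)$, where $\bar\delta$ is an average of values $\delta'$ of the kind just considered. Averaging (A.10) gives $|\Delta Q|\le CE_I$. This proves (A.7).

**Step 5: Proof of (a).** Let $d=|\Delta\theta|>0$ and $e=\Delta\theta/d$. Take $\dot\omega=0$, $q=\rho\langle e,\cdot\rangle$ and $\nu(s)=\rho P_s^\perp e$. Then (A.3), (A.5) and definable choice give (A.6). Hence $\rho d\le C(\rho\bar r+T)$.

If $CT\ge\rho d/2$, then $d^2\le2\rho d\le4CT$. Otherwise $\bar r\ge d/(2C)$. Starting from a time at which $r=\bar r$, and going either forward or backward, the path reaches distance $\min\{\bar r/K,d/2\}$. Part (a) of $\mathsf P(Y)$, applied up to the first such time, gives $d^2\le CT$.

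**Step 6: Proof of (b).** By homogeneity assume $\|v\|_{\mathcal G'}\le1$, and let $q=q_v$. For $s,s'\in\Sigma$ and $0<u\le R\rho$, lift $v$ to velocities $\zeta,\zeta'$ of $s,s'$ and a logarithmic rate $\kappa$ of $u$. Put $y=\nabla q(s)-\zeta$ and $y'=\nabla q(s')-\zeta'$. By (A.4),
$$|y|,|y'|\le\rho,\qquad|\kappa-k|\le2\sqrt{\rho/u},\qquad\|(\dot\omega,\zeta,\kappa)\|_{\mathcal G_1}\le1 .$$

The vector $(\dot\omega,\zeta)$ is tangent to the cell of $\mathcal G_S$ at $(\omega,s)$. Two such vectors differ by a vector tangent to $\Sigma$. Hence $\nu(s)=P_s^\perp y$ depends only on $s$, and not on $s'$, $u$ or the lift. For the same reason $\nu(s')=P_{s'}^\perp y'$.

We check that $\nu$ is Lipschitz. We have $y-y'=k(s-s')-(\zeta-\zeta')$. By the last entry of (A.4), the component of this vector orthogonal to $s-s'$ has length at most $|s-s'|$. The parallel component has length at most $2\rho$. So (A.5) gives
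$$|\nu(s)-\nu(s')|\le|P_s^\perp(y-y')|+\rho\|P_s-P_{s'}\|\le C|s-s'| .$$

Finally, $\nabla q(s)-\nu(s)=\zeta+P_sy$. Add to $(\dot\omega,\zeta,\kappa)$ the vector supplied by (A.3) for $e=P_sy$. With definable choice, this gives a function $\delta$ satisfying (A.6). Since $\bar r\le2K\rho$, (A.7) implies (b). ∎

### A.3 Remaining proofs

*Proof of Lemma 3.1.* Choose the cells compatibly with the partition in Definition 1 and with the set $\{F=0\}$. A vector $v=(\dot\omega,\zeta)$ of finite norm then satisfies $\partial_vF=J\zeta-\dot z^*$ and $|\zeta|\le(1+|\theta|)^2\|v\|$. Hence
$$|\langle\dot\theta,\zeta\rangle+\langle g,\dot z^*\rangle+\langle g,\partial_vF\rangle|\le|g||F|\,\|v\| .$$
Note that $\psi'\ge\frac14$ on $[-1,1]$. In case (i) this gives $|\partial_vF-F\dot\tau/\tau|\le4\tau\|v\|$. In case (ii), write $\partial_vF=F\,\partial_v\ell+|F|\,\partial_v(F/|F|)$ and use
$$|\partial_v\ell-\dot\sigma-(\ell-\sigma)\dot w/w|\le4w\|v\|,\qquad|\partial_v(F/|F|)|\le\|v\| .$$
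Substituting gives both claims. ∎

From now on, every test vector has $\dot z^*=0$.

*Proof of Proposition 4.1.* Enlarge the structure to contain $\exp$, and use the gauge of Lemma 3.1(ii). Write $dD=\langle g,F\rangle\,dt$. A *climb* is a compact time interval on which $F\ne0$ and $\ell$ is minimal at the left endpoint and maximal at the right. Its *height* is the difference of these two values. By continuity, it suffices to exclude climbs of height $8^n$ for one $n$ that depends only on the model and $\varepsilon$. We can then take $C_*=\exp(8^n)$.

A climb $[t_0,t_1]$ of height $w$ and dissipation $D$ contains a climb of height $w/8$, every time $t_*$ of which satisfies
$$\int_{t_*}^{t_1}(\ell-\ell(t_*))\,dD\ge\frac{wD}4\qquad\text{or}\qquad\int_{t_0}^{t_*}(\ell-\ell(t_*))\,dD\le-\frac{wD}4. \tag{A.11}$$
To see this, subtract a constant so that $\ell(t_0)=0$. If $\int\ell\,dD\ge wD/2$, take the interval from $t_0$ to the first time at which $\ell=w/8$. The first integral is then at least $wD/2-wD/8-wD/8$. Otherwise take the interval from the last time at which $\ell=7w/8$ to $t_1$, and argue symmetrically.

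Starting from a climb of height $8^n$, we obtain nested climbs $I_0\subset\dots\subset I_n$ with heights $w_i=8^i$ and dissipations $D_i$. Fix $t_*\in I_0$, and set $c=\theta(t_*)$ and $\sigma=\ell(t_*)$. On $I_i$ the path is driven at $(z^*,\sigma,w_i)$ with $T\le6w_iD_i/\varepsilon$. By Theorem 3.1(a), $D_i>0$ and the path stays in $\bar B(c,\rho_i)$, where $\rho_i=C\sqrt{w_iD_i}$.

For $i\ge1$, let $v$ have $\dot w=w_i$, any radial rate $k\ge0$, and all other components zero. Apply Theorem 3.1(b) on the subinterval of $I_i$ supplied by (A.11). The integral in (A.11) is $W$. Because $\theta(t_*)=c$, the term $\Delta q_v=\frac k2\Delta|\theta-c|^2$ is nonnegative in the first case and nonpositive in the second. In both cases
$$w_iD_i/4\le C\|v\|_{\mathcal G}\,w_iD_i .$$

Thus $\|v\|_{\mathcal G}\ge1/(4C)$ for all $k\ge0$ and $1\le i\le n$. The points $(\log w_i,\log\rho_i)$ form a monotone chain. Pull $\mathcal G$ back to these logarithmic coordinates, with $(z^*,\sigma,c)$ as the fixed parameter. Lemma A.3 with $\lambda=1/(8C)$ now bounds $n$. ∎

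*Proof of Theorem 4.1.* Let $\tau=\inf_t|F(t)|$. If $\tau=0$, Proposition 4.1 gives $F(t)\to0$. Otherwise, after discarding an initial interval, we have $\tau\le|F|\le2C_*\tau$. The dissipation $D(t)$ on $[0,t]$ then tends to infinity. We show that $\sigma=\log\tau$ lies in a bounded set that does not depend on the trajectory. This proves both claims.

Use Lemma 3.1(ii) with the fixed width $w=1+\log(2C_*)$, so that $T\le CD$. Take $c=0$, and let $v$ have $\dot\sigma=1$ and all other components zero. Fix a small $\lambda>0$.

By (BV), for each $\rho$ the set of $\sigma$ with $\|v\|_{\mathcal G}>\lambda$ has measure at most $C/\lambda$. Let $\mathcal B$ be the set of $\sigma$ for which this inequality holds for all large $\rho$. By Fatou's lemma $\mathcal B$ has finite measure. Being definable, it is bounded.

Suppose $\sigma\notin\mathcal B$. Choose $\rho>2|\theta(0)|$ with $\|v\|_{\mathcal G}\le\lambda$. While the path remains in $\bar B(0,\rho)$, Theorem 3.1(b) gives $D\le C\lambda(\rho^2+D)$, and hence $D\le2C\lambda\rho^2$. Since $D(t)\to\infty$, the path must reach the boundary. At that time Theorem 3.1(a) gives $\rho^2/4\le C\lambda\rho^2$. The constants do not depend on $\lambda$, so this is impossible when $\lambda$ is small. Therefore $\sigma\in\mathcal B$. ∎

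*Proof of Corollary 4.1.* We use the computation of [4]. Let $\Phi u^*$ be the projection of $z^*$ onto the range of $\Phi$, and let $d=|z^*-\Phi u^*|$. For almost every $t$,
$$\frac{d}{dt}\,\frac{|u-u^*|^2+|A|^2}2=-\langle G(\chi),\chi-\Phi u^*\rangle\le-\mu|F|^2+Ld\,|F| .$$
The quantity being differentiated is nonnegative, so $\liminf|F|\le Ld/\mu$. Now apply Proposition 4.1. ∎

*Proof of Theorem 4.2.* Restrict the model to the given ball, and let $\bar B(\theta^*,\rho)$ be the concentric ball of half the radius. We follow the path until it first reaches the boundary of this smaller ball.

In the discrete case, interpolate linearly and set $g(t)=g_n=G(\chi(\theta_n))$ for $n\eta\le t<(n+1)\eta$. During this step,
$$|F(t)-F(n\eta)|\le C\eta|F(n\eta)|,\qquad|\dot\theta+D\chi(\theta)^\top g_n|\le C\eta|g_n|^2 .$$
For small $\eta$, the interpolation is therefore $\mu/(2L)$-acute and satisfies $\langle g,F\rangle\ge\frac\mu2|F|^2$. Trajectories have these properties too, so we treat both cases together. If the error is ever zero, it stays zero by Proposition 4.1 and the path is constant from then on.

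Let $\tau_i=2^{-i}|F(0)|>0$, and let $t_i\le\infty$ be the first time at which $|F|=\tau_i$. Consider any compact interval between $t_i$ and $t_{i+1}$, up to the exit time. On it $\tau_i/2\le|F|\le C_*\tau_i$. Use Lemma 3.1(i) with $\tau=C_*\tau_i$, so that $T\le CD$, and apply Theorem 3.1 in the structure $\mathbb R_{\rm an}$.

Let $v$ have $\dot\tau=\tau$ and all other components zero. With $z^*$ and the ball fixed, $\|v\|_{\mathcal G}=\tau|b'(\tau)|$ for small $\tau$, where $b$ is a bounded globally subanalytic map of one variable. Its Puiseux expansion at zero [7] gives $\|v\|_{\mathcal G}\le C\tau^{2\alpha}$ for some $\alpha\in(0,\frac12]$.

Part (b) now reads $D\le C\tau_i^{2\alpha}(1+D)$. If $|F(0)|$ is small, it follows that $D\le C\tau_i^{2\alpha}$. Part (a) and the lower bound on $\langle g,F\rangle$ then give, on this interval,
$$\text{displacement}\le C\tau_i^{\alpha},\qquad\text{duration}\le C\tau_i^{2\alpha-2}.$$

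The displacements sum to at most $C|F(0)|^\alpha$. A path that starts sufficiently near $\theta^*$ therefore never exits. Every $t_i$ is finite, and the path converges to a point $\theta_\infty$ with zero error. For $t\in[t_i,t_{i+1}]$, summing the two geometric series gives
$$|\theta(t)-\theta_\infty|\le C\tau_i^\alpha,\qquad t\le C\tau_i^{2\alpha-2}.$$
Since $\tau_i/2\le|F(t)|\le C_*\tau_i$, both stated bounds follow. ∎
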